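\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BF}{\mathcal{BF}^r_d}
\newcommand{\MP}{\mathcal{MP}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Gen}{\mathbf{G}_N}
\newcommand{\gw}{\mathsf{g}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\OT}{\mathbf{OT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Sharp Rates for Graph Neural Networks on Sparse Graphs:\\ Covering Numbers, Generalization and Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amran, Gilat and Levie proved generalization and universal approximation theorems for message passing neural networks (MPNNs) on bofop-signals, a compact space containing sparse and dense graphs of all sizes. Neither theorem has an explicit rate. We determine the rates. For $L$ layers and $d$ input features, the covering number of the space is a tower of $L+1$ exponentials in $\eps^{-d}$, and the hidden dimension needed for universal approximation is a tower of $L$ exponentials. Generalization is much faster than the covering number suggests. For Lipschitz MPNNs of unrestricted width, the worst-case generalization error from $N$ samples has exact order
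\[
(\log N)^{-1/2}\,\big(\underbrace{\log\cdots\log}_{L+1}N\big)^{-1/d}.
\]
This also improves the $(\log\log N)^{-1/2}$ bound known for dense graphs. We further give the sharp polynomial rate for bounded width, and extend generalization from bounded degrees to degrees with a bounded $q$-th moment, which is possible exactly when $q>1$.
\end{abstract}

\section{Introduction}

A message passing neural network (MPNN) applies the same functions to graphs of every size. It is therefore natural to ask for guarantees on approximation and generalization that involve neither the size of the input graphs nor their density.

\paragraph{The compactness approach.}
One way to obtain such guarantees is to place all graphs in a compact metric space on which MPNNs are Lipschitz and separate points. For dense graphs this was done in \cite{Levie,Boker,RJL,RL}. Amran, Gilat and Levie \cite{AGL} reached sparse graphs through \emph{bounded fiber operators} (bofops). They showed that bofop-signals are compact in the DIDM-mover's distance, and deduced a universal approximation theorem and a uniform generalization theorem.

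\paragraph{Limitations in previous results.}
Both theorems of \cite{AGL} are qualitative. The approximation theorem does not bound the size of the network. The generalization theorem is expressed through an unknown covering number, and estimating that number is posed there as an open question. Both theorems require uniformly bounded degrees. For dense graphs a doubly exponential covering bound is available \cite{Levie,RL}. It gives a generalization error $O((\log\log N)^{-1/2})$, which is the best bound we know of that holds for all data distributions, arbitrary Lipschitz layers and arbitrary width.

\paragraph{Our contribution.}
Write $\exp^{\circ j}$ and $\log^{\circ j}$ for $j$-fold iterates. For depth $L$ and feature dimension $d$ we prove the following.
\begin{enumerate}[leftmargin=0.6cm]\itemsep0em
\item The covering number of bofop-signals is $\exp^{\circ(L+1)}(\Theta(\eps^{-d}))$ (Theorem \ref{thm:cover}). This answers the question of \cite{AGL}. Moreover, Lipschitz continuity in the DIDM-mover's distance cannot by itself give a generalization rate better than $(\log^{\circ(L+1)}N)^{-1/d}$.
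\item Hidden dimension $\exp^{\circ L}(\Theta(\eps^{-d}))$ is necessary and sufficient to approximate all $1$-Lipschitz functions within $\eps$ (Theorem \ref{thm:uat}).
\item Our main result is that the worst-case generalization error of Lipschitz MPNNs of unrestricted width has exact order
\begin{equation}\label{eq:Phi}
\Phi(N):=\frac{1}{\sqrt{\log N}\,\big(\log^{\circ(L+1)}N\big)^{1/d}}
\end{equation}
(Theorem \ref{thm:gen}). No learning rule does better. For width $w\geq2$ and depth $L\ge2$, the exact order is $N^{-1/\max\{d,2w\}}$ (Theorem \ref{thm:fixed}).
\item For bounded layers, generalization persists when the degrees have only a bounded $q$-th moment with $q>1$. It fails for $q=1$ once $L\ge2$ (Theorem \ref{thm:moment}).
\end{enumerate}
The gap between the first and third results has a geometric cause. A round of the Weisfeiler--Leman algorithm passes from a space to the measures on it, which exponentiates the covering number. A round of message passing takes a convex hull and a Lipschitz image in Euclidean space, and these operations increase Gaussian width by at most a constant factor.

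\subsection{Related Work}

Graphops are due to Backhausz and Szegedy \cite{BS}, and iterated degree measures to Greb\'ik and Rocha \cite{GR}. Iterated transport distances for graphs were developed in \cite{Chen,Boker,RJL}. That one passage to a Wasserstein space exponentiates the covering number, with a lower bound from error-correcting codes, is known \cite{KSU,BB}. We iterate that argument and realize the resulting codes inside undirected graphs. Lower bounds on the pooled dimension of networks on sets appear in \cite{Wagstaff}.

The entropy of a single convex hull in Hilbert space was studied in \cite{BP,CKP}. Lemma \ref{lem:base} is a Gaussian width form of the Ball--Pajor estimate. Gaussian comparison for compositions of Lipschitz maps is used in \cite{Maurer}. The closest result in learning theory is that of Magen and Shamir \cite{MS}. They found sample complexity $\exp(\tilde\Theta(\eps^{-2}))$ for a Lipschitz function composed with a linear map of bounded Frobenius norm, and Lemma \ref{lem:compress} uses a dimension reduction in the same spirit. Our upper bound for bounded width is the classical entropy argument for Lipschitz classes \cite{KT,LB}.

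The bounds of \cite{Garg,Liao} concern particular parametric layers. The recent papers \cite{LC,TW} give rates for learning across input sizes under different regularity assumptions.

\section{Background}

\subsection{Basic Definitions}

\paragraph{Notation.}
Fix integers $d,p\ge1$ and $L\ge0$, and reals $r,D>0$. The letters $c,C$ denote positive constants that depend only on these five parameters and may change from line to line. Any further dependence is stated. We write $a\asymp b$ for $cb\le a\le Cb$. The norm $\|\cdot\|$ is Euclidean, and $e_i$ are the standard basis vectors. The space of Borel measures on $S$ of mass at most $r$ is $\mathscr M_{\le r}(S)$.

The \emph{covering number} $\kappa(S,\eps)$ is the least size of an $\eps$-net of $S$, that is, of a subset of $S$ within distance $\eps$ of each point of $S$.

\paragraph{Graphops and bofops.}
We use the description of graphops by fibers \cite{BS,AGL}. Let $(\Omega,\mu)$ be a standard Borel probability space. Let $(\nu_x)_{x\in\Omega}$ be a measurable family of finite measures on $\Omega$ such that $d\nu_x(y)\,d\mu(x)$ is a finite symmetric measure. The associated \emph{graphop} is $Au(x)=\int u\,d\nu_x$, and $\deg(x)=\nu_x(\Omega)$. A \emph{graphop-signal} is a pair $X=(A,f)$ with $f:\Omega\to[-1,1]^d$ measurable.

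The space $\BF$ of \emph{bofop-signals} consists of the graphop-signals with $\deg\le r$. It contains all finite attributed graphs with symmetric nonnegative weights and row sums at most $r$, where $\mu$ is uniform. For $r\ge1$ it contains all graphon-signals.

\subsection{MPNNs}

An $L$-layer \emph{MPNN} $\Theta$ with hidden dimensions $d_0,\dots,d_L$ consists of Lipschitz maps $\varphi^{(0)}:\R^d\to\R^{d_0}$ and $\varphi^{(l)}:\R^{2d_{l-1}}\to\R^{d_l}$ for $1\le l\le L$, and a Lipschitz readout $\varphi^{(L+1)}:\R^{d_L}\to\R^p$. It computes
\[
h^{(0)}=\varphi^{(0)}(f),\qquad h^{(l)}=\varphi^{(l)}\big(h^{(l-1)},Ah^{(l-1)}\big),\qquad \Theta(X)=\varphi^{(L+1)}\Big(\int h^{(L)}d\mu\Big).
\]
Let $\MP_D$ be the class of $L$-layer MPNNs, \emph{of all hidden dimensions}, such that
\[
\operatorname{Lip}(\varphi^{(l)})\le D,\qquad \|\varphi^{(l)}(0)\|\le D\qquad(0\le l\le L+1).
\]
A bound on the biases is needed, because a constant feature of norm $B$ lets the next layer read $B\deg(x)$. Let $\MP_D(w)$ be the subclass with all $d_l\le w$. Let $\MP^{\rm b}_D$ be the subclass with $\|\varphi^{(l)}\|\le D$ everywhere, for all $l$. Members of $\MP_D^{\rm b}$ are defined on all graphop-signals.

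\subsection{DIDM-Mover's Distance and the Action Metric}

The spaces of iterated degree measures (IDMs) are $\cH^0=[-1,1]^d$ and $\cH^{l+1}=\cH^l\times\mathscr M_{\le r}(\cH^l)$. For $X\in\BF$ define $\gamma_l:\Omega\to\cH^l$ by
\[
\gamma_0=f,\qquad \gamma_{l+1}(x)=\big(\gamma_l(x),(\gamma_l)_*\nu_x\big).
\]
The distribution of IDMs (DIDM) of $X$ is $\Gamma_X=(\gamma_L)_*\mu$.

For a cost $\varrho$ and measures with masses $|\alpha|\le|\beta|$, let
\[
\OT_\varrho(\alpha,\beta)=\OT_\varrho(\beta,\alpha)=\inf_\pi\int\varrho\,d\pi+|\beta|-|\alpha|,
\]
where $\pi$ has first marginal $\alpha$ and second marginal at most $\beta$. Let $d^0_{\rm IDM}$ be the Euclidean distance, and set
\[
d_{\rm IDM}^{l+1}\big((a,\alpha),(b,\beta)\big)=d_{\rm IDM}^l(a,b)+\OT_{d_{\rm IDM}^l}(\alpha,\beta).
\]
The \emph{DIDM-mover's distance} is $\delta^L(X,Y)=\OT_{d_{\rm IDM}^L}(\Gamma_X,\Gamma_Y)$.

The profile $\mathrm S_k(X)$ is the set of laws of $(v_1,\dots,v_k,Av_1,\dots,Av_k,f)$ over measurable $v_i:\Omega\to[-1,1]$. The \emph{action metric} is $d_M(X,Y)=\sum_{k\ge0}2^{-k}d_H(\mathrm S_k(X),\mathrm S_k(Y))$. Here $d_H$ is the Hausdorff distance induced by the $1$-Wasserstein distance with $\ell^1$ cost.

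\subsection{Generalization Error}

Let $\mathcal F$ be a class of measurable maps $\mathcal X\to\R^p$. A learning problem consists of a label space $\mathcal Y$, a distribution on $\mathcal X\times\mathcal Y$, and a measurable loss $\mathcal E:\R^p\times\mathcal Y\to[0,1]$ that is $1$-Lipschitz in its first argument. For i.i.d.\ samples $(X_i,y_i)$, the \emph{worst-case generalization error} is
\[
\Gen(\mathcal F,\mathcal X)=\sup_{\text{problems}}\ \E\,\sup_{\Theta\in\mathcal F}\Big|\E\,\mathcal E(\Theta(X),y)-\frac1N\sum_{i=1}^N\mathcal E(\Theta(X_i),y_i)\Big|.
\]
By McDiarmid's inequality, the inner supremum is at most $\Gen+\sqrt{t/2N}$ with probability at least $1-e^{-t}$. It is measurable in every case we use: our upper bounds concern classes that are totally bounded in the uniform norm, and our lower bounds use finitely supported distributions.

\section{Covering Numbers of the Space of Bofop-Signals}

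We begin with the sharp form of the compactness theorem of \cite{AGL}.

\begin{theorem}\label{thm:cover}
For all sufficiently small $\eps>0$,
\[
\exp^{\circ(L+1)}(c\eps^{-d})\le\kappa\big((\BF,\delta^L),\eps\big)\le\exp^{\circ(L+1)}(C\eps^{-d}).
\]
Moreover, let $\mathcal F$ be the class of all maps $\BF\to\R^p$ that are bounded by $1$ and $1$-Lipschitz for $\delta^L$. Then $\Gen(\mathcal F,\BF)\ge c(\log^{\circ(L+1)}N)^{-1/d}$ for large $N$.
\end{theorem}

The upper bound is proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}. Appendix \ref{app:upper} also treats the action metric.

\begin{proposition}\label{prop:action}
For $0<\eps\le1/2$, we have $\kappa((\BF,d_M),\eps)\le\exp^{\circ3}\big(C(\log(1/\eps))^2\big)$.
\end{proposition}

Thus, for $L\ge2$ and small $\eps$, the action metric has the smaller covering number, although its topology is finer. This reverses the comparison suggested in \cite{AGL}.

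\section{The Feature Sets of MPNNs}

By Theorem \ref{thm:cover}, a good generalization bound has to use more than continuity in $\delta^L$. We use the sets of vectors that can occur inside a network. Write $\co K=\operatorname{conv}(K\cup\{0\})$. For an MPNN, define $U_0=[-1,1]^d$ and
\[
K_l=\varphi^{(l)}(U_l),\qquad U_{l+1}=K_l\times r\co K_l\quad(l<L),\qquad U_{L+1}=\co K_L .
\]
These sets are compact. On every input in $\BF$, the argument of $\varphi^{(l)}$ lies in $U_l$. Recall $\Phi$ from \eqref{eq:Phi}.

\begin{theorem}\label{thm:features}
For all sufficiently large integers $n$, the following hold.
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item For every $\Theta\in\MP_D$ and $0\le l\le L+1$, we have $\kappa(U_l,C\Phi(n))\le n$.
\item In the uniform norm over $\BF$, we have $\log\kappa(\MP_D,C\Phi(n))\le Cn^3$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:gauss}. A bound on the Gaussian width of $U_l$ already gives the factor $(\log n)^{-1/2}$. The iterated logarithm comes from counting how many sets of small Gaussian width are needed to cover $U_l$.

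\section{Theoretical Applications}

\subsection{Universal Approximation}

For $F:\BF\to\R^p$ let $\omega_F(\eps)=\sup\{\|F(X)-F(Y)\|:\delta^L(X,Y)\le\eps\}$.

\begin{theorem}\label{thm:uat}
Let $\eps>0$ be sufficiently small.
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item For every $F$ there is an $L$-layer MPNN with $d_l\le\exp^{\circ l}(C\eps^{-d})$ for all $l$ and $\sup_{\BF}\|F-\Theta\|\le\omega_F(\eps)$.
\item There is an $F$, $1$-Lipschitz for $\delta^L$, such that every MPNN of any depth with $\sup_{\BF}\|F-\Theta\|\le\eps$ has last hidden dimension at least $\exp^{\circ L}(c\eps^{-d})$.
\end{enumerate}
\end{theorem}

The Lipschitz constants of the layers are unrestricted in both parts. Continuous functions on a compact space are uniformly continuous, so (i) contains the approximation theorem of \cite{AGL}. The two parts are proved in Appendices \ref{app:upper} and \ref{app:lower}.

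\subsection{Generalization Bounds for MPNNs}

\begin{theorem}[Main theorem]\label{thm:gen}
For all sufficiently large $N$,
\[
\Gen(\MP_D,\BF)\asymp\frac{1}{\sqrt{\log N}\,\big(\log^{\circ(L+1)}N\big)^{1/d}}.
\]
Moreover, for the loss $\min\{1,\|\hat y-y\|\}$ and every learning rule using $N$ samples, there is a distribution on which some $\Theta\in\MP_D$ has zero risk while the rule has expected risk at least $c\Phi(N)$.
\end{theorem}

The upper bound is proved in Appendix \ref{app:gauss} and the lower bounds in Appendix \ref{app:lower}. The hard inputs are simple graphs of maximum degree $O(\log\log N)$, with rescaled adjacency matrices, and the hard networks have width $O((\log N)^2)$. If the width is held fixed, the rate is polynomial.

\begin{theorem}\label{thm:fixed}
Let $m=\max\{d,2w\}\ge3$. With constants depending also on $w$, we have $\Gen(\MP_D(w),\BF)\le CN^{-1/m}$. If $L\ge2$, then also $\Gen(\MP_D(w),\BF)\ge cN^{-1/m}$.
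\end{theorem}

\subsection{Beyond Bounded Fibers}

Let $\mathcal G_d^{q,r}$ be the space of graphop-signals with $\int\deg^q d\mu\le r^q$. It contains graphs with arbitrarily large degrees under sum aggregation.

\begin{theorem}\label{thm:moment}
Let $1<q<\infty$ and $b=(q-1)(1-1/q)^L$. For large $N$, with $C$ depending also on $q$,
\[
\Gen(\MP^{\rm b}_D,\mathcal G_d^{q,r})\le C(\log N)^{-b/(2b+4L+8)}.
\]
If $L\ge2$, then $\Gen(\MP^{\rm b}_D,\mathcal G_d^{1,r})\ge c$ for every $N$.
\end{theorem}

Theorems \ref{thm:fixed} and \ref{thm:moment} are proved in Appendix \ref{app:rest}.

\section{Conclusion}

Each additional round of message passing adds one exponential to the covering number of the input space, and one to the width needed for universality. For MPNNs with bounded Lipschitz constants and biases, the leading factor $(\log N)^{-1/2}$ in the generalization error is the same at every depth.

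\smallskip\noindent\textbf{Limitations.}
The rates are asymptotic and worst-case, and the constants are not optimized in $L$ or $d$. Theorem \ref{thm:gen} relies on Lipschitz constants being Euclidean. We do not claim that Proposition \ref{prop:action} or the exponent in Theorem \ref{thm:moment} is sharp.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Supportive Lemmas}

We use two elementary estimates throughout. First, a subset $S$ of a ball of radius $R$ in an $n$-dimensional normed space satisfies
\begin{equation}\label{eq:vol}
\kappa(S,\eps)\le(1+2R/\eps)^n.
\end{equation}
Second, for integers $j,k\ge1$ and real $t\ge1$,
\begin{equation}\label{eq:tower}
(\exp^{\circ j}t)^k\le\exp^{\circ j}(kt).
\end{equation}
This follows by induction on $j$ from $kx\le x^k$ for $x\ge2$.

Let $\mathcal D_j$ be the dyadic partition of $[-1,1]^d$ into $2^{jd}$ cubes, and let $c_j(x)$ be the center of the cube containing $x$. For any function $u$ and any $J\ge0$,
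\begin{equation}\label{eq:tele}
u(x)=u(0)+\sum_{j=1}^J\big[u(c_j(x))-u(c_{j-1}(x))\big]+\big[u(x)-u(c_J(x))\big].
\end{equation}

\subsection{An Equivalent Metric}

The unbalanced cost $\OT$ can violate the triangle inequality when the ground space has large diameter, so we work with an equivalent metric. For a signed measure $\sigma$ on a metric space, let
\[
\|\sigma\|_\BL=\sup\Big\{\int u\,d\sigma:\ |u|\le1,\ \operatorname{Lip}(u)\le1\Big\}.
\]
Let $\rho_0$ be the Euclidean metric, and define
\[
\rho_{l+1}\big((a,\alpha),(b,\beta)\big)=\rho_l(a,b)+\|\alpha-\beta\|_\BL,\qquad \rho(X,Y)=\|\Gamma_X-\Gamma_Y\|_\BL,
\]
where the norms refer to $\rho_l$ and $\rho_L$ respectively.

\begin{lemma}\label{lem:equiv}
$\rho\le\delta^L\le C\rho$.
\end{lemma}
\begin{proof}
Let $\alpha,\beta$ be measures on $\cH^l$ with $|\alpha|\le|\beta|$ and $\beta\neq0$. Integrating a test function against a coupling gives $\|\alpha-\beta\|_\BL\le\OT_{\rho_l}(\alpha,\beta)$.

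For the converse put $\beta'=(|\alpha|/|\beta|)\beta$. Since $(\cH^l,\rho_l)$ has diameter at most $C$, Kantorovich--Rubinstein duality gives a coupling of $\alpha$ and $\beta'$ of cost at most $C\|\alpha-\beta'\|_\BL$. Also $\|\beta-\beta'\|_\BL=|\beta|-|\alpha|\le\|\alpha-\beta\|_\BL$. Hence $\OT_{\rho_l}(\alpha,\beta)\le C\|\alpha-\beta\|_\BL$.

Induction now gives $\rho_l\le d^l_{\rm IDM}\le C\rho_l$, and one more application gives the lemma.
\end{proof}

\subsection{From Covering and Shattering to Generalization}

We say that $\mathcal F$ \emph{shatters} $X_1,\dots,X_n$ \emph{at scale} $a\in(0,1]$ if for every $\sigma\in\{0,1\}^n$ some $\Theta\in\mathcal F$ satisfies $\Theta(X_i)=a\sigma_ie_1$ for all $i$. The next lemma is standard. Its covering numbers refer to the uniform norm.

\begin{lemma}\label{lem:learn}
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item $\Gen(\mathcal F,\mathcal X)\le2\eps+\sqrt{\log(2\kappa(\mathcal F,\eps))/2N}$ for every $\eps>0$.
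\item If $m>2$ and $\log\kappa(\mathcal F,\eps)\le B\eps^{-m}$ for all $0<\eps\le1$, then $\Gen(\mathcal F,\mathcal X)\le C_{B,m}N^{-1/m}$.
\item If $\mathcal F$ shatters $2N$ points at scale $a$, then $\Gen(\mathcal F,\mathcal X)\ge a/2$. For the loss $\min\{1,\|\hat y-y\|\}$, every learning rule has expected risk at least $a/4$ on some distribution on which a member of $\mathcal F$ has zero risk.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Hoeffding's maximal inequality applied to an $\eps$-net. Part (b) is Dudley's bound
\[
\Gen\le Ct+CN^{-1/2}\int_t^1\sqrt{1+\log\kappa(\mathcal F,\eps)}\,d\eps
\]
with $t=N^{-1/m}$; see \cite{LB,BLM}.

For (c), use the stated loss and the uniform distribution on the $2N$ points. If all labels are $0$, the model that vanishes exactly on the sampled points has empirical risk $0$ and risk at least $a/2$. For the second claim, label the points by a uniformly random pattern in $\{0,ae_1\}^{2N}$. A test point is unseen with probability at least $1/2$, and in that case every prediction has expected loss at least $a/2$. Some pattern is at least as bad as the average.
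\end{proof}

\section{Upper Bounds for Covering and Approximation}\label{app:upper}

\subsection{Covering Numbers}

\begin{lemma}\label{lem:nets}
For $0<\eps\le1$ and $l\le L$,
\[
\kappa((\cH^l,\rho_l),\eps)\le\exp^{\circ l}(C\eps^{-d}),\qquad
\kappa((\BF,\rho),\eps)\le\exp^{\circ(L+1)}(C\eps^{-d}).
\]
\end{lemma}
\begin{proof}
Let $R=\max\{1,r\}$. Since $\cH^{l+1}=\cH^l\times\mathscr M_{\le r}(\cH^l)$, by \eqref{eq:tower} it suffices to prove inductively that
\begin{equation}\label{eq:meas}
\kappa(\mathscr M_{\le R}(\cH^l),\eps)\le\exp^{\circ(l+1)}(C\eps^{-d}).
\end{equation}
Passing to a subset at most doubles the radius of a net, which only changes $C$.

For $l=0$, applying \eqref{eq:tele} to a test function gives
\[
\|\alpha-\beta\|_\BL\le C2^{-J}+C\sum_{j=0}^J2^{-j}\sum_{Q\in\mathcal D_j}|\alpha(Q)-\beta(Q)|.
\]
By \eqref{eq:vol}, the possible vectors $(\alpha(Q))_{Q\in\mathcal D_j}$ split into at most $(C4^{J-j})^{2^{jd}}$ classes of $\ell^1$-diameter at most $4^{j-J}$. Two measures that share a class for every $j\le J$ are within $C2^{-J}$. The logarithm of the number of combinations of classes is at most $C\sum_{j\le J}2^{jd}(1+J-j)\le C2^{Jd}$. This proves \eqref{eq:meas} for $l=0$.

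For $l\ge1$, take an $\eps$-net of $\cH^l$ with at most $m=\exp^{\circ l}(C\eps^{-d})$ points. Moving all mass to the net changes a measure by at most $R\eps$. By \eqref{eq:vol} in $\ell^1$,
\[
\kappa(\mathscr M_{\le R}(\cH^l),(R+1)\eps)\le(1+2R/\eps)^m\le\exp(m^2)
\]
when $C$ is large. Now apply \eqref{eq:tower} and rescale $\eps$.
\end{proof}

Together with Lemma \ref{lem:equiv}, this proves the upper bound in Theorem \ref{thm:cover}.

\begin{proof}[Proof of Proposition \ref{prop:action}]
The measures in $\mathrm S_k(X)$ live on a fixed box $B_k\subset\R^{2k+d}$ of $\ell^1$-diameter at most $C(k+1)$. Hence the terms of $d_M$ with $k>K:=\lceil C\log(1/\eps)\rceil$ sum to at most $\eps$.

For $k\le K$, the box has an $\eps$-net of size at most $n=(CK/\eps)^{2K+d}$. As above, its probability measures have a Wasserstein $2\eps$-net of size at most $n'=(CK/\eps)^n$. For each $k\le K$, record which points of this net are within $2\eps$ of $\mathrm S_k(X)$. Two inputs with the same record satisfy $d_M\le9\eps$. There are at most $2^{(K+1)n'}\le\exp^{\circ3}(C(\log(1/\eps))^2)$ records. Rescale $\eps$.
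\end{proof}

\subsection{Proof of Theorem \ref{thm:uat}(i)}

Given finitely many Lipschitz functions $(\Delta_z)_{z\in\mathcal Q}$ on a Euclidean space, let $\operatorname{sel}(\Delta)$ be the probability vector proportional to
\[
\big((\eps+\min_{z'}\Delta_{z'}-\Delta_z)_+\big)_{z\in\mathcal Q}.
\]
These entries lie in $[0,\eps]$ and sum to at least $\eps$, so $\operatorname{sel}(\Delta)$ is a Lipschitz map. Suppose that $\mathcal Q$ is an $\eps$-net of a pseudometric space, and that at some argument $|\Delta_z-\operatorname{dist}(z,z_*)|\le\xi$ for all $z\in\mathcal Q$. Then $\operatorname{sel}(\Delta)$ is supported there on points within $2\eps+2\xi$ of $z_*$.

Let $\mathcal Q_l$ be an $\eps$-net of $\cH^l$ from Lemma \ref{lem:nets}, and let $d_l=|\mathcal Q_l|$. We arrange that, on every input, $h^{(l)}(x)$ is a probability vector on $\mathcal Q_l$ supported within $C\eps$ of $\gamma_l(x)$.

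For $l=0$ take $\varphi^{(0)}=\operatorname{sel}(\Delta)$ with $\Delta_z(u)=\|z-u\|$. For the inductive step take $\varphi^{(l+1)}=\operatorname{sel}(\Delta)$ with
\[
\Delta_{(a,\alpha)}(u,v)=\sum_{z\in\mathcal Q_l}u_z\,\rho_l(a,z)+\Big\|\alpha-\sum_{z\in\mathcal Q_l}v_z\delta_z\Big\|_\BL,\qquad(a,\alpha)\in\mathcal Q_{l+1}.
\]
Let $(u,v)=(h^{(l)}(x),Ah^{(l)}(x))$. The first sum is within $C\eps$ of $\rho_l(a,\gamma_l(x))$. The measure $\sum_zv_z\delta_z=\int\sum_zh^{(l)}_z(y)\delta_z\,d\nu_x(y)$ is within $Cr\eps$ of $(\gamma_l)_*\nu_x$. Thus $\Delta_z$ approximates $\rho_{l+1}(z,\gamma_{l+1}(x))$ within $C\eps$, which completes the induction.

Finally let $\mathcal Q$ be a finite $\eps$-net of $(\BF,\rho)$. For $Y\in\mathcal Q$ put $\Delta_Y(v)=\|\Gamma_Y-\sum_{z\in\mathcal Q_L}v_z\delta_z\|_\BL$, and use the readout $\sum_Y\operatorname{sel}(\Delta)_YF(Y)$. Then $\Theta(X)$ is a convex combination of values $F(Y)$ with $\delta^L(X,Y)\le C\eps$. Rescale $\eps$. \qed

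\section{Gaussian Width and the Generalization Upper Bound}\label{app:gauss}

\subsection{Gaussian Width}

For a nonempty bounded subset $S$ of a Euclidean space, let $\rad S=\sup_{x\in S}\|x\|$ and $\gw(S)=\E\sup_{x\in S}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. We use the following classical facts \cite{Ver,BLM}, none of which depends on the dimension.
\begin{enumerate}[label=(G\arabic*)]\itemsep0em
\item $\gw$ is monotone, translation invariant and positively homogeneous. Also $\gw(\operatorname{conv}S)=\gw(S)$ and $\gw(S+S')=\gw(S\times S')=\gw(S)+\gw(S')$.
\item (Sudakov--Fernique) $\gw(\varphi(S))\le\operatorname{Lip}(\varphi)\,\gw(S)$.
\item (Sudakov minoration) $\eps\sqrt{\log\kappa(S,\eps)}\le C\gw(S)$, with $C$ absolute.
\item (Gaussian concentration) $\gw(S_1\cup\dots\cup S_n)\le\max_i\gw(S_i)+\sqrt{2\log n}\,\max_i\rad S_i$.
\end{enumerate}
Fix $\Theta\in\MP_D$. We have $\rad K_l\le D(1+\rad U_l)$, and by (G1), (G2) and (G4),
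\[
\rad U_{l+1}\le(1+r)\rad K_l,\qquad \gw(U_{l+1})\le(1+r)\big(D\gw(U_l)+2\rad K_l\big).
\]
Consequently, for $0\le l\le L+1$,
\begin{equation}\label{eq:Lambda}
\rad U_l,\ \rad\varphi^{(l)}(U_l),\ \gw(U_l)\ \le\ \Lambda_r:=C_0(1+r)^{L+2},
\end{equation}
where $C_0$ is sufficiently large and depends only on $d,L,D$.

Let $M(S,\eta)$ be the least number of sets of Gaussian width at most $\eta$ that cover $S$. By (G1) and (G2),
\begin{equation}\label{eq:M}
M(\varphi^{(l)}(S),D\eta)\le M(S,\eta),\qquad M(S\times S',\eta+\eta')\le M(S,\eta)M(S',\eta').
\end{equation}
The second inequality also holds with $S+S'$ in place of $S\times S'$.

\subsection{Convex Hulls}

\begin{lemma}\label{lem:round}
Let $V$ consist of at most $n$ vectors of norm at most $a$. For every integer $k\ge1$ and real $t\ge0$,
\[
M\Big(\co V,\ a\big(t+\tfrac nke^{-t^2/2}\big)\Big)\le\binom{n+k}{k}.
\]
\end{lemma}
\begin{proof}
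We may assume $a=1$. Write a point of $\co V$ as $\sum\lambda_iv_i$ with $\lambda_i\ge0$ and $\sum\lambda_i\le1$. Round each $\lambda_i$ down to a multiple of $1/k$. There are at most $\binom{n+k}k$ outcomes, and the remainder lies in
\[
Z=\Big\{\sum\lambda_i'v_i:\ 0\le\lambda'_i\le1/k,\ \sum\lambda_i'\le1\Big\}.
\]
For $z\in Z$ we have $\langle g,z\rangle\le t+\frac1k\sum_i(\langle g,v_i\rangle-t)_+$. Each summand has expectation at most $e^{-t^2/2}$.
\end{proof}

The first aggregation needs a multiscale argument to avoid losing a logarithm.

\begin{lemma}\label{lem:base}
$M(\co K_0,\eta)\le\exp(C\eta^{-d})$ for $0<\eta\le1$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:tele} to $\varphi^{(0)}$ with $2J$ in place of $J$. For $0\le j\le2J$, the $j$-th term ranges over a set $V_j$ of at most $2^{jd}$ vectors of norm at most $C2^{-j}$. The last term ranges over a set $Z$, which by (G2) is a union of $2^{2Jd}$ sets of radius and Gaussian width at most $C4^{-J}$. Thus
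\[
\co K_0\subset\co Z+\sum_{j=0}^{2J}\co V_j,\qquad \gw(\co Z)\le C4^{-J}\sqrt{J+1}\le C2^{-J},
\]
using (G4). We apply Lemma \ref{lem:round} to each $V_j$ with $n=2^{jd}$, and use
\[
\log\binom{n+k}k\le\min\big\{n\log(e+ek/n),\ k\log(e+en/k)\big\}.
\]
\begin{itemize}[leftmargin=0.5cm]\itemsep0em
\item For $j=J-i$ with $0\le i\le J$, take $k=4^in$ and $t=0$. The pieces have Gaussian width at most $C2^{-J-i}$, and the logarithm of their number is at most $C2^{Jd-i}(1+i)$.
\item For $j=J+i$ with $1\le i\le J$, take $k=2^{Jd-i}$ and $t=\sqrt{2\log(n/k)}$. Here $n/k=2^{i(d+1)}$. The pieces have Gaussian width at most $C2^{-J-i}\sqrt i$, and the logarithm of their number is at most $C2^{Jd-i}i$.
\end{itemize}
Summing over $j$ and using \eqref{eq:M} gives $M(\co K_0,C2^{-J})\le\exp(C2^{Jd})$ for every $J\ge0$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\rad K\le\Lambda_r$ and $M(K,\eta)\le m$, where $m\ge\max\{2,1/\eta\}$ is an integer. Then $M(\co K,C\eta)\le\exp(m^4)$.
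\end{lemma}
\begin{proof}
Partition $K$ into at most $m$ sets of Gaussian width at most $\eta$. By (G3), each splits into at most $m$ sets of diameter at most $C\eta/\sqrt{\log m}$. Call the nonempty resulting sets $P_i$; there are at most $m^2$. Choose $v_i\in P_i$, and put $V=\{v_i\}$ and $Z=\bigcup_i(P_i-v_i)$. Then $0\in Z$, and by (G4),
\[
\gw(\co Z)=\gw(Z)\le\eta+\sqrt{2\log m^2}\,\frac{C\eta}{\sqrt{\log m}}\le C\eta .
\]
Lemma \ref{lem:round} with $n=m^2$, $k=m^3$ and $t=0$ gives $M(\co V,C\eta)\le2^{m^2+m^3}\le\exp(m^4)$. Since $\co K\subset\co V+\co Z$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:features}(i)]
We claim that for $0\le l\le L$ and $0<\eta\le1$,
\begin{equation}\label{eq:Mtower}
M(\co K_l,\eta)\le\exp^{\circ(l+1)}(C\eta^{-d}).
\end{equation}
The case $l=0$ is Lemma \ref{lem:base}. Assume the claim for $l-1$. We have $U_l\subset\co K_{l-1}\times r\co K_{l-1}$. By \eqref{eq:M}, \eqref{eq:tower} and a rescaling of $\eta$, both $M(U_l,\eta)$ and $M(K_l,\eta)$ are at most $\exp^{\circ l}(C\eta^{-d})$. Apply Lemma \ref{lem:step} with $m$ the ceiling of this number. Another use of \eqref{eq:tower} and a rescaling give \eqref{eq:Mtower}.

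Since also $M(U_0,\eta)\le C\eta^{-d}$, we conclude that $M(U_l,\eta)\le\exp^{\circ(L+1)}(C\eta^{-d})$ for all $l\le L+1$. For large $n$, choose $\eta$ so that the right side equals $\sqrt n$. Then $\eta\asymp(\log^{\circ(L+1)}n)^{-1/d}$. By (G3), each of the at most $\sqrt n$ pieces of $U_l$ has a net of size at most $\sqrt n$ and radius $C\eta/\sqrt{\log n}\le C\Phi(n)$.
\end{proof}

\subsection{Covering the Class of MPNNs}

Different networks have different feature sets, lying in spaces of different dimensions. We compare them by mapping these spaces into a common one with linear maps, which commute with aggregation.

\begin{lemma}\label{lem:compress}
Suppose that $\kappa(U_l,\eps)\le n$ for all $\Theta\in\MP_D$ and $l\le L+1$, where $n$ is an integer. Then, in the uniform norm over $\BF$,
\[
\log\kappa(\MP_D,\Lambda_r\eps)\le Cn^2\log(1+4\Lambda_r/\eps),
\]
with $C$ independent of $r$.
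\end{lemma}
\begin{proof}
For each network fix $\eps$-nets $u_{l,1},\dots,u_{l,n}$ of $U_l$, allowing repetitions. For $l\le L$ let $E_l$ be the span of the vectors $\varphi^{(l)}(u_{l,i})$. Let $Q_l:\R^{d_l}\to\R^n$ be the orthogonal projection onto $E_l$ followed by a linear isometric embedding. Put
\[
Q_{L+1}=\mathrm{Id},\qquad T_0=\mathrm{Id},\qquad T_{l+1}=Q_l\oplus Q_l\quad(l<L),\qquad T_{L+1}=Q_L .
\]
All these maps have norm at most $1$. Every point of $K_l$, and hence of $\co K_l$, is within $D\eps$ of $E_l$. Therefore
\begin{equation}\label{eq:iso}
\|u-\tilde u\|\le\|T_lu-T_l\tilde u\|+2(1+r)D\eps\qquad(u,\tilde u\in U_l).
\end{equation}

The \emph{code} of the network is the list of the $2(L+2)n$ points $T_lu_{l,i}$ and $Q_l\varphi^{(l)}(u_{l,i})$. Each lies in a ball of radius $\Lambda_r$ in a fixed space of dimension at most $\max\{d,p,2n\}$. Partition these balls into cells of diameter at most $\eps$, and group together networks whose codes lie in the same cells. By \eqref{eq:vol}, the logarithm of the number of groups is at most $Cn^2\log(1+4\Lambda_r/\eps)$.

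Let $\Theta,\Theta'$ be in the same group, and mark the objects of $\Theta'$ with primes. Given $u\in U_l$ and $u'\in U'_l$, choose $i$ with $\|u-u_{l,i}\|\le\eps$. Then
\[
\|T_l'u'-T'_lu'_{l,i}\|\le\|T'_lu'-T_lu\|+2\eps.
\]
By \eqref{eq:iso} for $\Theta'$, it follows that $\|u'-u'_{l,i}\|\le\|T_lu-T_l'u'\|+2\eps+2(1+r)D\eps$. Comparing through the $i$-th code points gives
\begin{align}
\|Q_l\varphi^{(l)}(u)-Q'_l\varphi'^{(l)}(u')\|&\le D\eps+\eps+D\|u'-u'_{l,i}\|\notag\\
&\le D\|T_lu-T'_lu'\|+C_D(1+r)\eps,\label{eq:layer}
\end{align}
where $C_D$ depends only on $D$.

Run both networks on the same $X\in\BF$. Put $\xi_l=\sup_x\|Q_lh^{(l)}(x)-Q_l'h'^{(l)}(x)\|$ for $l\le L$, and $\xi_{L+1}=\|\Theta(X)-\Theta'(X)\|$. The maps $Q_l,Q_l'$ commute with $A$ and with integration. Hence \eqref{eq:layer} gives
\[
\xi_0\le C_D(1+r)\eps,\qquad \xi_{l+1}\le D(1+r)\xi_l+C_D(1+r)\eps .
\]
So $\xi_{L+1}\le\Lambda_r\eps$ when $C_0$ is large. One network from each group forms the required net.
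\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:features}(ii) and of the upper bound in Theorem \ref{thm:gen}]
Part (ii) follows from part (i) and Lemma \ref{lem:compress}, since $\log(1+C/\Phi(n))\le Cn$. Now take $n=\lfloor N^{1/4}\rfloor$, so that $\Phi(n)\asymp\Phi(N)$. Lemma \ref{lem:learn}(a) gives $\Gen(\MP_D,\BF)\le C\Phi(N)+CN^{-1/8}\le C\Phi(N)$.
\end{proof}

\section{Layered Graphs and the Lower Bounds}\label{app:lower}

One family of graphs gives the lower bounds in Theorems \ref{thm:cover}, \ref{thm:uat} and \ref{thm:gen}. Throughout this appendix, $n$ is a sufficiently large integer.

\subsection{Nested Codes}

We use the following form of the Gilbert--Varshamov bound.

\begin{lemma}\label{lem:GV}
For integers $b\ge2$ and $k\ge1$, a set of size $bk$ has at least $b^{k/8}$ subsets of size $k$ such that any two distinct ones satisfy $|s\setminus s'|\ge k/4$.
\end{lemma}
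\begin{proof}
Split the set into $k$ blocks of size $b$, and consider subsets with one element in each block. If $s$ is fixed and $s'$ is uniform, Markov's inequality for $b^{|s\cap s'|}$ gives
\[
\mathbb P(|s\cap s'|>3k/4)\le(2-1/b)^kb^{-3k/4}\le b^{-k/8},
\]
because $2-1/b\le b^{5/8}$ for every integer $b\ge2$. Choose the subsets greedily.
\end{proof}

Set $n_{L+1}=n$. For $l=L,\dots,0$ define
\[
b_l=\begin{cases}\lceil\log n_{l+1}\rceil,&l\ge1,\\ 2,&l=0,\end{cases}\qquad
k_l=\Big\lceil\frac{8\log n_{l+1}}{\log b_l}\Big\rceil,\qquad n_l=b_lk_l,
\]
and put $\eta=n_0^{-1/d}$. For $l\ge1$ we have $\log n_l\asymp\log b_l\asymp\log\log n_{l+1}$, and so $k_l\asymp\log n_{l+1}/\log n_l$. Also $n_0\asymp k_0\asymp\log n_1$. The product of the $k_l$ telescopes, and we obtain
\begin{equation}\label{eq:params}
k_0k_1\cdots k_L\asymp\log n,\qquad \eta\asymp(\log^{\circ(L+1)}n)^{-1/d},\qquad n_L\ge\log n .
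\end{equation}
Since $n$ is large, all $k_l\ge2$ and $\eta\le1/(L+1)$.

Let $S_0$ consist of $n_0$ points of the grid $\eta\mathbb Z^d\cap[0,1]^d$. By Lemma \ref{lem:GV}, choose successively a family $S_{l+1}$ of $n_{l+1}$ subsets of $S_l$, each of size $k_l$, such that
\begin{equation}\label{eq:code}
|s\setminus s'|\ge k_l/4\qquad(s\ne s'\in S_{l+1}).
\end{equation}
We regard $S_0,\dots,S_{L+1}$ as disjoint, and fix an ordering of the elements of each $s\in S_{l+1}$.

\subsection{The Graphs}

Let $I=[k_0]\times\dots\times[k_{L-1}]$, which is a single point if $L=0$. The vertices are the tuples
\[
(l,s,i,j)\in\{0,\dots,L\}\times S_L\times I\times I,
\]
and we call $l$ the \emph{level}. Put $s_L=s$, and for $t=L-1,\dots,0$ let $s_t$ be the $i_t$-th element of $s_{t+1}$. The \emph{type} of the vertex is $s_l\in S_l$. It depends only on $s,i_l,\dots,i_{L-1}$.

Join $(l,s,i,j)$ to $(l+1,s,i',j')$ when $i$ and $i'$ agree outside coordinate $l$, and $j_l=j'_l$. Each vertex then has exactly $|I|$ neighbors on each adjacent level. Let $A$ be the adjacency matrix multiplied by $r/(2|I|)$. Its row sums are at most $r$, and it has two properties.
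\begin{enumerate}[label=(P\arabic*)]\itemsep0em
\item A vertex of type $s\in S_{l+1}$ has total edge weight $r/(2k_l)$ to the vertices of each type in $s$, and no other neighbors on level $l$.
\item A vertex on level $l-1$ has total edge weight $r/2$ to level $l$, and all its neighbors there have the same type.
\end{enumerate}
Let $f$ equal the type on level $0$, and $-\frac l{L+1}e_1$ on level $l\ge1$. Distinct values of $f$ are at least $\eta$ apart.

For a probability vector $\lambda$ on $S_L$, spread mass $\lambda_s$ uniformly over the vertices with second coordinate $s$. These vertices form a union of components, so we obtain a bofop-signal $X_\lambda\in\BF$. The IDMs and hidden features of the vertices do not depend on $\lambda$.

For $T\in S_{L+1}$ write $X_T=X_\lambda$ with $\lambda=\one_T/k_L$. After deleting the components of measure zero, $X_T$ is a simple graph with the uniform measure. There are $n$ such graphs.

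\subsection{Covering and Approximation}

\begin{lemma}\label{lem:sep}
$\rho(X_\lambda,X_{\lambda'})\ge c\eta\|\lambda-\lambda'\|_1$.
\end{lemma}
\begin{proof}
Put $\theta_l=\eta\min\{1,r/8\}^l$. We claim that $\rho_l(\gamma_l(x),\gamma_l(y))\ge\theta_l$ whenever $x$ is on level $l$ and $y$ has a different type. If $l=0$ or the levels differ, this follows from the values of $f$.

Assume the claim for $l$. For $B\subset S_l$, let $Z_B$ be the set of values of $\gamma_l$ on vertices with type in $B$. The function $u_B=(\theta_l-\rho_l(\cdot,Z_B))_+$ is $1$-Lipschitz and bounded by $1$. By the claim, $u_B\circ\gamma_l$ equals $\theta_l$ on vertices with type in $B$ and vanishes on all others.

Let $x,y$ have distinct types $s,s'\in S_{l+1}$, and take $B=s\setminus s'$. By (P1) and \eqref{eq:code}, the integral of $u_B\circ\gamma_l$ is at least $r\theta_l/8$ against $\nu_x$ and is zero against $\nu_y$. This proves the claim for $l+1$.

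Finally, take $l=L$ and $B=\{s:\lambda_s>\lambda'_s\}$. Testing with $u_B$ gives $\rho(X_\lambda,X_{\lambda'})\ge\theta_L\|\lambda-\lambda'\|_1/(2L+2)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:cover}]
By \eqref{eq:code} and Lemma \ref{lem:sep}, the $n$ graphs $X_T$ are $c\eta$-separated in $\rho$. Take
\begin{equation}\label{eq:n}
n=\lceil\exp^{\circ(L+1)}(c_1\eps^{-d})\rceil .
\end{equation}
By \eqref{eq:params}, a small choice of $c_1$ makes $\eta/\eps$ exceed any prescribed constant for all small $\eps$. Since $\rho\le\delta^L$, a $\delta^L$-ball of radius $\eps$ then contains at most one $X_T$.

For the second assertion take $n=2N$. The functions $(c\eta-\rho(\cdot,Z))_+e_1$, where $Z$ ranges over sets of graphs $X_T$, shatter these graphs at scale $c\eta$. Apply Lemma \ref{lem:learn}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uat}(ii)]
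Take $n$ as in \eqref{eq:n}. Let $\bar\lambda$ be uniform on $S_L$, and put $F(X)=\rho(X,X_{\bar\lambda})e_1$. This function is $1$-Lipschitz for $\delta^L$.

Consider an MPNN whose last hidden dimension is $w\le n_L/2-1$. Its pooled vector on $X_\lambda$ has the form $\sum_s\lambda_sv_s$ with fixed $v_s\in\R^w$. Let $z$ be an extreme point of the nonempty polytope
\[
\Big\{z\in[-1,1]^{S_L}:\ \sum_sz_s=0,\ \sum_sz_sv_s=0\Big\}.
\]
At least $n_L-w-1\ge n_L/2$ coordinates of $z$ equal $\pm1$. Thus $\lambda=\bar\lambda+z/n_L$ is a probability vector with $\|\lambda-\bar\lambda\|_1\ge1/2$, and the network has the same output on $X_\lambda$ and $X_{\bar\lambda}$. By Lemma \ref{lem:sep}, the two values of $F$ differ by at least $c\eta>2\eps$.

Approximation within $\eps$ therefore requires $w>n_L/2-1\ge\frac12\log n-1\ge\exp^{\circ L}(c\eps^{-d})$.
\end{proof}

\subsection{Shattering by MPNNs}

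Put $D_0=\min\{1,D\}$. Let $0<\tau\le1$, let $z_s$ be finitely many points at pairwise distance at least $2\tau$, and let $\|y_s\|\le1$. The \emph{bump map} with these centers, values and radius is
\[
v\longmapsto D_0\sum_s(\tau-\|v-z_s\|)_+\,y_s .
\]
It is bounded by $D_0$ and is $D_0$-Lipschitz. Indeed, if $v,v'$ lie in the balls about different centers $z_s,z_{s'}$, then
\[
(\tau-\|v-z_s\|)+(\tau-\|v'-z_{s'}\|)\le\|v-v'\|.
\]
In all other cases at most one summand is involved.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:gen}]
We construct layers with values in $\R^{S_l}$, and numbers $a_l\in(0,1]$, such that
\[
h^{(l)}(x)=\begin{cases}a_le_s,&x\text{ has type }s\in S_l,\\0,&x\text{ is not on level }l.\end{cases}
\]
Let $\varphi^{(0)}$ be the bump map with centers $s\in S_0$, values $e_s$ and radius $\eta/2$. Then $a_0=D_0\eta/2$.

Suppose that $h^{(l)}$ has been constructed for some $l<L$. By (P1) and (P2), the vector $\frac2{ra_l}Ah^{(l)}(x)$ equals $\one_s/k_l$ if $x$ has type $s\in S_{l+1}$. It is a basis vector if $x$ is on level $l-1$, and is zero otherwise. For distinct $s,s'\in S_{l+1}$ and any $t\in S_l$,
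\[
\Big\|\frac{\one_s-\one_{s'}}{k_l}\Big\|\ge\frac1{\sqrt{2k_l}},\qquad
\Big\|\frac{\one_s}{k_l}-e_t\Big\|\ge\frac12\ge\frac1{\sqrt{2k_l}},\qquad
\Big\|\frac{\one_s}{k_l}\Big\|=\frac1{\sqrt{k_l}}.
\]
Let $\varphi^{(l+1)}(u,v)$ be the bump map in $v$ with centers $ra_l\one_s/(2k_l)$, values $e_s$, and radius $\tau=\min\{1,r\}a_l/(4\sqrt{2k_l})$. Then $h^{(l+1)}$ has the required form, with $a_{l+1}=D_0\tau\asymp a_l/\sqrt{k_l}$.

The pooled vector of $X_T$ is $a_L\one_T/((L+1)k_L)$. By \eqref{eq:code}, these $n$ vectors are $2\tau$-separated for $\tau=a_L/((2L+2)\sqrt{2k_L})$. Given $\sigma\in\{0,1\}^{S_{L+1}}$, let the readout be the bump map with these centers, values $\sigma_Te_1$ and radius $\tau$. The resulting networks lie in $\MP_D$. By \eqref{eq:params}, they shatter the graphs $X_T$ at scale
\[
D_0\tau\asymp\frac{\eta}{\sqrt{k_0k_1\cdots k_L}}\asymp\Phi(n).
\]
Take $n=2N$ and apply Lemma \ref{lem:learn}(c).
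\end{proof}

\section{Bounded Width and Unbounded Degrees}\label{app:rest}

\subsection{Proof of Theorem \ref{thm:fixed}}

Constants in this proof may depend on $w$.

\emph{Upper bound.} Pad all hidden dimensions to $w$ with zeros. By \eqref{eq:Lambda}, each layer is evaluated only on a ball of radius $\Lambda_r$ in dimension at most $m$. The uniformly bounded $D$-Lipschitz maps on such a ball have a uniform $\eps$-net of size $\exp(C\eps^{-m})$ \cite{KT}. If corresponding layers of two networks differ by at most $2\eps$ on these balls, then induction over the layers shows that their outputs differ by at most $C\eps$. Hence $\log\kappa(\MP_D(w),\eps)\le C\eps^{-m}$, and Lemma \ref{lem:learn}(b) applies.

\emph{Lower bound.} By Lemma \ref{lem:learn}(c), it suffices to shatter $2N$ inputs at scale $cN^{-1/m}$. In both cases below, one layer is a scalar bump map of radius $cN^{-1/m}$ with values $\sigma_i\in\{0,1\}$. Later updates are $(u,v)\mapsto D_0u$, and the readout is $v\mapsto D_0ve_1$.

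If $m=d$, take one-vertex graphs whose features are $cN^{-1/d}$-separated, and let $\varphi^{(0)}$ be the bump map.

If $m=2w$, take vertices $x,y,z_1,\dots,z_w$ with $f(x)=f(y)=0$ and $f(z_i)=(i/w)e_1$. Put $t=r/(8w)$. For $a\in[t,2t]^w$ and $b\in[3t,4t]^w$, give the edges $xy$, $xz_i$ and $yz_i$ the weights $r/2$, $a_i$ and $b_i$. All row sums are at most $r$.

A bump map gives $h^{(0)}(z_i)=c_0e_i$ and $h^{(0)}(x)=h^{(0)}(y)=0$, for a constant $c_0>0$. Take $\varphi^{(1)}(u,v)=D_0v$ and put $c_1=D_0c_0$. The argument of $\varphi^{(2)}$ at $x$ is then $c_1(a,rb/2)$. At every other vertex its first block is $c_1b$ or $0$, at distance at least $c_1t$ from $c_1[t,2t]^w$. Choose $2N$ pairs $(a,b)$ that are $cN^{-1/(2w)}$-separated, and let $\varphi^{(2)}$ be the bump map centered at the points $c_1(a,rb/2)$. It vanishes at all vertices other than $x$, and the graphs are shattered as required. \qed

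\subsection{Proof of Theorem \ref{thm:moment}}

\emph{The case $q>1$.} Constants may depend on $q$, but not on the truncation level $R\ge1$. For $X=(A,f)\in\mathcal G^{q,r}_d$, let $\chi$ be the indicator of $\{\deg\le R\}$, and put $\tilde Au=\chi A(\chi u)$. Then $\tilde X=(\tilde A,f)\in\mathcal{BF}^R_d$. The operator $A-\tilde A$ preserves positivity, and by symmetry
\[
\int(A-\tilde A)1\,d\mu\le2\int_{\{\deg>R\}}\deg\,d\mu\le2r^qR^{1-q}.
\]

For $\Theta\in\MP_D^{\rm b}$, let $\xi_l(x)\le2D$ be the distance between the $l$-th hidden features of $x$ in $X$ and in $\tilde X$. Then $\xi_0=0$ and
\[
\xi_{l+1}\le D\big(\xi_l+A\xi_l+D(A-\tilde A)1\big).
\]
Symmetry and H\"older's inequality give
\[
\int A\xi_l\,d\mu=\int\xi_l\deg\,d\mu\le r(2D)^{1/q}\Big(\int\xi_l\,d\mu\Big)^{1-1/q}.
\]
By induction, $\int\xi_l\,d\mu\le CR^{-(q-1)(1-1/q)^l}$. Hence $\|\Theta(X)-\Theta(\tilde X)\|\le CR^{-b}$.

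Now work over $\mathcal{BF}^R_d$. By \eqref{eq:Lambda} and (G3), Lemma \ref{lem:compress} applies with $\eps=C\Lambda_R/\sqrt{\log n}$. It gives a net of $\MP_D^{\rm b}$ of size $\exp(Cn^3)$ and radius $CR^{2L+4}/\sqrt{\log n}$. Over $\mathcal G_d^{q,r}$, the radius of this net grows by at most $CR^{-b}$. With $n=\lfloor N^{1/4}\rfloor$, Lemma \ref{lem:learn}(a) yields
\[
\Gen(\MP_D^{\rm b},\mathcal G_d^{q,r})\le C\Big(R^{-b}+\frac{R^{2L+4}}{\sqrt{\log N}}+N^{-1/8}\Big).
\]
Choose $R=(\log N)^{1/(2b+4L+8)}$.

\emph{The case $q=1$.} Take stars with $j=2,\dots,2N+1$ leaves, edge weights $r/2$ and zero signal. Their mean degrees are less than $r$. Let $h^{(0)}\equiv D_0$. The aggregated feature is $D_0rj/2$ at the center and $D_0r/2$ at each leaf.

Given $\sigma_j\in\{0,1\}$, a bump map of radius $\min\{1,D_0r/4\}$ makes $h^{(1)}$ equal to $c\sigma_j$ at the center and $0$ at the leaves. Take $\varphi^{(2)}(u,v)=D_0\min\{1,|v|\}$, and let later updates be $D_0\min\{1,|u|\}$. The pooled feature is then $c_2\sigma_j\,j/(j+1)$, where $c_2\in(0,1]$ does not depend on $j$ or $N$. With the readout $D_0\min\{c_2/2,|v|\}e_1$, the stars are shattered at scale $D_0c_2/2$. Apply Lemma \ref{lem:learn}(c). \qed

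\end{document}
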